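# Deterministic Score Feedback for Nonlinear Systems with Drift: Existence, Uniqueness and an Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elamvazhuthi, Gadginmath and Pasqualetti asked when a deterministic feedback can reverse the marginals of a diffusion driven through the input channels of a control system. They treated controllable driftless systems and controllable stable linear systems, with square-integrable target densities. We prove a realization theorem for nonlinear systems with drift and possibly singular targets. Under growth conditions, it suffices that the Lie brackets be finitely generated, as they are for every polynomial system, or that Hörmander's condition hold on the support of the target. No controllability or stability is assumed. Almost every initial state has exactly one closed-loop trajectory, this trajectory reaches the target at the terminal time, and the control effort obeys sharp bounds. We also construct a smooth system, controllable in arbitrarily short time, whose diffusion cannot be reversed by any integrable inputs on any time interval.

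## I. Introduction

Steering a nonlinear system to a target by feedback is difficult when the system has drift and few inputs. The reachable states may fill only part of the state space, or lie on sets of lower dimension.

Score-based generative models [2] suggest a construction: diffuse the target, and then follow an ordinary differential equation that retraces the marginals of the diffusion. Elamvazhuthi, Gadginmath and Pasqualetti [1] turned this into a control method by injecting the noise through the input channels. They asked whether the reversing feedback exists, and whether trajectories of the system realize the reversed marginals [1, Problem II.4].

They gave two answers. The first concerns bracket-generating driftless systems reflected in a compact non-characteristic domain [1, Theorem IV.13]. It provides a probability measure on closed-loop trajectories, but does not show that the initial state determines the trajectory. The second concerns controllable stable linear time-invariant (LTI) systems [1, Theorem IV.18]. It stops short of the terminal time and gives convergence to the target in probability. Both theorems assume an $L^2$ target density. This paper studies the same question for nonlinear systems with drift.

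### A. Contribution

1. **Existence and uniqueness.** Under either of two bracket conditions, the score feedback exists and generates a unique flow on the closed horizon $[0,T]$, with sharp bounds on the inputs (Theorem IV.5). Neither the target nor the forward marginals need have a density.

2. **Target set control.** Almost every trajectory is in the target set at time $T$ (Corollary IV.6). This applies to every LTI system (Corollary IV.7), and to bracket-generating driftless systems in bounded domains with arbitrary boundary (Corollary IV.8).

3. **An obstruction.** For general smooth systems the answer to [1, Problem II.4] is negative, even under exact controllability in every positive time (Theorem IV.9). Thus controllability is neither necessary nor sufficient.

We work with exact scores and with the forward process of Algorithm 2 in [1]. In bounded domains we confine this process by noise shaping. Reflected processes and Algorithm 1 of [1] are not treated.

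*Comparison with prior work on density control.* The feedback formula for systems with drift is derived formally in [3, Section 7.4]. In [4], white noise is replaced by regular random inputs, which yields a measure on trajectories without uniqueness. The methods of [5], [6] keep noise in the reverse process. Cont [7], [8] proves well-posedness of probability flows for nondegenerate noise under regularity bounds on the score, with early stopping for singular data.

*Related work on degenerate diffusions.* Integrability of the score is the central condition in the theory of stochastic time reversal [9], [10]. Our finite type assumption is a polynomial-growth version of the UFG condition of Kusuoka and Stroock. For coefficients bounded with all derivatives, the integration by parts formula in [11] already implies that the score exists and has size $O(t^{-1/2})$. Densities on the orbits of UFG systems are studied in [12].

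To obtain a unique closed-loop flow, we lift a measure solution of the Fokker–Planck equation to a family of hypoelliptic equations. Lifting goes back to Rothschild and Stein [13]. The exponential maps and the matrix equation that we use are adapted from work on singular foliations [14]–[16]. Our counterexample uses the idea of storing a Brownian path in one real number, which appears in Walsh's non-reversible semimartingale [17]. Here the storing is done by a smooth vector field.

## II. Problem setting and preliminary notions

Let $\Omega\subseteq\mathbb R^d$ be open, fix $T>0$, and consider

$$\dot x=g_0(x)+\sum_{i=1}^m g_i(x)u_i,\qquad x\in\Omega. \tag{1}$$

Write $Y_j=g_j\cdot\nabla$. A *trajectory* is an absolutely continuous curve $\gamma$ in $\Omega$ that solves (1) for an integrable input. It is a *closed-loop trajectory* of a Borel feedback $\pi$ if that input is $u_t=\pi(t,\gamma_t)$.

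We measure growth with

$$w(x)=(1+|x|^2)^{1/2}+1/\varrho(x).$$

Here $\varrho$ is a regularized distance to $\mathbb R^d\setminus\Omega$: it is smooth, comparable to the distance, and satisfies $|\partial^\beta\varrho|\le C_\beta\varrho^{1-|\beta|}$ [18, Ch. VI]. The second term is omitted if $\Omega=\mathbb R^d$. Thus $w\ge1$, its sublevel sets are compact, and $|\nabla w|\le Cw^2$.

Let $\mathcal T$ be the algebra of smooth functions on $\Omega$ each of whose derivatives, of order zero or more, is bounded by some $Cw^k$. Throughout, the components of the $g_j$ and the noise-shaping functions $v_1,\dots,v_m$ belong to $\mathcal T$.

Given a target probability measure $\mu_0$ on $\Omega$, the *forward process* is

$$dX=\Big(-g_0+\sum_i v_ig_i\Big)(X)\,dt+\sqrt2\sum_i g_i(X)\circ dW^i,\qquad X(0)\sim\mu_0. \tag{2}$$

Its generator is $L=-Y_0+\sum_i(Y_i^2+v_iY_i)$, and its Itô drift is $b=-g_0+\sum_i(v_ig_i+Dg_i\,g_i)$. Our assumptions will exclude exit from $\Omega$. Let $\mu_t$ be the law of $X(t)$, and put $\mathbf m(dt,dx)=dt\,\mu_t(dx)$. Itô's formula gives

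$$\int(\partial_t+L)\phi\,d\mathbf m=0,\qquad \phi\in C_c^\infty((0,4T)\times\Omega). \tag{3}$$

We run the process beyond $T$ so that $T$ is an interior time.

**Definition II.1 (Realization).** Following [1], a *deterministic realization* for $\pi$ is a probability measure on closed-loop trajectories on $[0,T]$ under which $\gamma_t\sim\mu_{T-t}$ for all $t$.

A *strong realization* consists of a Borel set $S$ with $\mu_T(S)=1$ and a Borel map $\Phi:S\to C([0,T];\Omega)$ with the following properties.

- For $x\in S$, the curve $t\mapsto\Phi_t(x)$ is a closed-loop trajectory from $x$. Every closed-loop trajectory from $x$, on any interval $[0,t_1]\subseteq[0,T]$, coincides with it.
- $(\Phi_t)_\#\mu_T=\mu_{T-t}$ for all $t\in[0,T]$.

If a strong realization exists, then $\Phi_\#\mu_T$ is the only deterministic realization for $\pi$.

**Problem II.2.** For which systems and targets is there a feedback with a strong realization?

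## III. The score feedback

Since $\mu_t$ may be singular, we define the score by integration by parts.

**Definition III.1 (Score).** A *score* is an $\mathbb R^m$-valued function $s\in L^1_{\rm loc}(\mathbf m)$ on $(0,2T)\times\Omega$ such that

$$\int Y_i\phi\,d\mathbf m=-\int\phi\,s_i\,d\mathbf m,\qquad \phi\in C_c^\infty((0,2T)\times\Omega),\quad 1\le i\le m. \tag{4}$$

If it exists, it is unique up to $\mathbf m$-null sets. The *score feedback* is

$$\pi_i(t,x)=s_i(T-t,x)-v_i(x). \tag{5}$$

If $\mathbf m$ has a smooth density $p$, then $s_i=Y_i\log p+\operatorname{div}g_i$ on $\{p>0\}$. In that case (5) is the feedback of [1], [3].

## IV. Analysis

The analysis has four steps. Proofs are in the Appendix.

1. **Preliminaries.** We state two alternative assumptions and give classes of systems satisfying them.
2. **Existence of the time-reversing control.** We construct the score and bound it near the terminal time.
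3. **Deterministic realization.** We show that closed-loop trajectories exist and are unique.
4. **Target set convergence.** We deduce exact steering.

We then show that bracket assumptions cannot be replaced by controllability.

### A. Assumptions

Set $\mathcal V^0=\{g_1,\dots,g_m\}$ and

$$\mathcal V^{k+1}=\mathcal V^k\cup\{[g_j,h]:0\le j\le m,\ h\in\mathcal V^k\}.$$

The *rank condition* holds at $x$ if $\bigcup_k\mathcal V^k$ spans $\mathbb R^d$ at $x$. This is the parabolic Hörmander condition for (2), whatever the $v_i$.

**Assumption IV.1 (Finite type).**

(a) For some $k$, every field in $\mathcal V^{k+1}$ is a linear combination of the fields in $\mathcal V^k$ with coefficients in $\mathcal T$.

(b) The process (2) stays in $\Omega$ on $[0,4T]$, and $\sup_{t\le4T}\int w^j\,d\mu_t<\infty$ for every $j$.

**Assumption IV.2 (Rank condition on the target).** $\Omega=\mathbb R^d$, and all derivatives of positive order of $b,g_1,\dots,g_m$ are bounded. The support of $\mu_0$ is compact, and the rank condition holds on it.

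Assumption IV.1 places no restriction on the rank, which may be deficient and may vary from point to point. Assumption IV.2 places no restriction on the brackets away from the target.

**Proposition IV.3.** Assumption IV.1(a) holds in each of the following cases.

1. The components of the $g_j$ lie in a finitely generated subalgebra of $\mathcal T$ that is closed under partial derivatives. An example is the algebra of polynomials in $x_l,\sin x_l,\cos x_l$, $1\le l\le d$.
2. $\Omega$ is bounded, and the $g_j$ are real analytic near $\overline\Omega$.
3. $\Omega$ is bounded, the $g_j$ are smooth near $\overline\Omega$, and the rank condition holds on $\overline\Omega$.

Assumption IV.1(b) holds if $\Omega=\mathbb R^d$, all moments of $\mu_0$ are finite, and

$$x\cdot b(x)\le C(1+|x|^2),\qquad |g_i(x)|\le C(1+|x|)\quad(1\le i\le m). \tag{6}$$

### B. Realization of the reverse process

**Proposition IV.4 (Existence of the score).** Under Assumption IV.1 or IV.2, the score exists, and there is a constant $C$ such that

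$$\int_{\tau/2}^{2\tau}\int|s|^2\,d\mu_t\,dt\le C\qquad\text{for all }0<\tau\le T. \tag{7}$$

Uniqueness of trajectories needs more than (7). The measure $\mathbf m$ may be spread over uncountably many orbits of different dimensions, and the score is only defined almost everywhere. We select a version that is smooth along the orbit near every point of almost every trajectory, before the terminal time. This gives the main result.

**Theorem IV.5 (Strong realization).** Suppose Assumption IV.1 or Assumption IV.2 holds. Then the score has a Borel version for which the feedback (5) has a strong realization $(S,\Phi)$ on $[0,T]$. Moreover:

1. For $x\in S$, the trajectory $\Phi_t(x)$ and its input $u_t=\pi(t,\Phi_t(x))$ are $C^\infty$ in $t\in[0,T)$. For $t<T$, the map $\Phi_t$ is injective.
2. If $x\sim\mu_T$, then for all $0<\tau\le T/2$,

$$\mathbb E\int_{T-\tau}^T|u_t|\,dt\le C\sqrt\tau,\qquad \mathbb E\int_0^{T-\tau}|u_t|^2\,dt\le C\log\frac T\tau. \tag{8}$$

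Both rates in (8) are sharp; see Section V.

### C. Target set control

**Corollary IV.6.** In the setting of Theorem IV.5, let $\Omega_{\rm target}$ be a Borel set with $\mu_0(\Omega_{\rm target})=1$. Then $\Phi_T(x)\in\Omega_{\rm target}$ for $\mu_T$-almost every $x$.

Suppose also that the rank condition holds throughout $\Omega$, and that for some $T'<T$ the states reachable at time $T'$ from any given state are dense in $\Omega$. Then Lebesgue-almost every $x\in\Omega$ belongs to $S$ and satisfies $\Phi_T(x)\in\Omega_{\rm target}$.

In the second case, a single feedback steers every absolutely continuous initial law into the target set with probability one.

**Corollary IV.7 (LTI systems).** Let $\dot x=Ax+Bu$ on $\mathbb R^d$, with arbitrary matrices $A,B$. Let $v=0$, and let $\mu_0$ have finite moments of all orders. Then the conclusions of Theorem IV.5 hold. If $(A,B)$ is controllable, Lebesgue-almost every initial state is steered into $\operatorname{supp}\mu_0$ at time $T$.

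**Corollary IV.8 (Driftless systems in arbitrary domains).** Let $\Omega$ be bounded and connected, and let $g_0=0$. Suppose the $g_i$ are smooth near $\overline\Omega$ and satisfy the rank condition on $\overline\Omega$. Put $v_i=\operatorname{div}g_i-Y_iw$. Then the conclusions of Theorem IV.5 hold for every $\mu_0$ with compact support in $\Omega$. Lebesgue-almost every initial state has a unique closed-loop trajectory, which stays in $\Omega$ and ends in $\operatorname{supp}\mu_0$.

This choice of $v_i$ is the noise shaping of [1] for the density proportional to $e^{-w}$. It removes all conditions on $\partial\Omega$. By comparison, for two independent control fields in $\mathbb R^3$, the hairy ball theorem shows that no ball is non-characteristic.

### D. A controllable system with no realization

**Theorem IV.9 (Obstruction).** There is a system (1) on $\mathbb R^3$, with vector fields bounded together with all their derivatives, and a Dirac target $\mu_0$, such that the following hold for $v=0$ and $T=1$.

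1. Any state can be steered to any other in any prescribed positive time.
2. For no interval $I\subseteq[0,1]$ of positive length is there a probability measure on trajectories on $I$ with $\gamma_t\sim\mu_{1-t}$ for all $t\in I$.

Part 2 excludes every feedback law, and also random and anticipating inputs.

## V. Examples

*1) Rigid body with one torque.* Consider $\dot x=x\times J^{-1}x+eu$, with inertia matrix $J$ and any $e\in\mathbb R^3$. The system is polynomial and $x\cdot g_0=0$, so Assumption IV.1 holds with $v=0$ for every compactly supported target. Theorem IV.5 applies even for those $J,e$ that make the system uncontrollable.

*2) Inverted pendulum.* The system $\dot x_1=x_2$, $\dot x_2=\sin x_1+u$ satisfies all hypotheses of Corollary IV.6 with $v=0$ and $\mu_0=\delta_0$. The score feedback brings Lebesgue-almost every state exactly to the upright equilibrium at time $T$.

*3) Sharpness.* For $\dot x=u$ on $\mathbb R$, $v=0$ and $\mu_0=\delta_0$, we have $\Phi_t(x)=x\sqrt{(T-t)/T}$. The two expectations in (8) equal $\mathbb E|\gamma_{T-\tau}|=c\sqrt\tau$ and $\frac12\log(T/\tau)$.

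The exceptional null set is also unavoidable for this feedback. If $\mu_0=\frac12(\delta_{-1}+\delta_1)$, the trajectory from $0$ stays at $0$ by symmetry.

## VI. Conclusion

The score feedback reverses the forward diffusion by a unique flow, up to and including the terminal time, for nonlinear systems with drift that have finite type or satisfy the rank condition on the target. Smoothness and controllability alone do not suffice. Uniqueness for degenerate reflected processes, and the effect of errors in a learned score, are not settled here.

## Appendix

### A. Results used

Let $P=\sum_{i=1}^mZ_i^2+Z_0+f$, where the $Z_j$ are smooth real vector fields and $f$ is a smooth real function on an open set $D\subseteq\mathbb R^N$. Write $B_a$ for the ball of radius $a$ about $0$ in $\mathbb R^N$.

**(R1) Hörmander's theorem with uniform constants** [19], [20, Ch. 5]. Suppose $Z_0,\dots,Z_m$ are bracket generating. Then distributional solutions of $Pq=0$ are smooth, and $\|q\|_{C^2(D')}\le C\|q\|_{L^1(D'')}$ for $D'\Subset D''\Subset D$. The constant is uniform over families whose coefficients are bounded in $C^\infty(D)$ and whose brackets up to a fixed length span locally uniformly.

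Consequently, given such an operator $\bar P$ on $B_3$, there are $\ell,\eta,C$ such that

$$\|q\|_{C^2(B_2)}\le C\|q\|_{L^1(B_3)} \tag{9}$$

whenever $Pq=0$ and the data $(Z_j,f)$ of $P$ are within $\eta$ of those of $\bar P$ in $C^\ell(B_3)$. Otherwise a sequence of operators converging to $\bar P$ in $C^\infty$ would contradict uniformity.

**(R2) Strong maximum principle** [21], [22]. Let $q\ge0$ be smooth with $Pq=0$. Let $\xi$ solve $\dot\xi=cZ_0+\sum_iu_iZ_i$ in $D$, with a constant $c>0$ and $u\in L^1$. If $q(\xi(0))=0$, then $q(\xi(t))=0$ for $t\ge0$. No bracket condition or sign condition on $f$ is needed.

**(R3) Superposition principle** [23, Theorem 3.4]. Let $(\nu_t)_{t\in[0,T]}$ be a weakly continuous family of probability measures on $\mathbb R^d$ solving $\partial_t\nu+\operatorname{div}(F\nu)=0$, where $F$ is Borel and $\int_0^T\!\int|F|\,d\nu_t\,dt<\infty$. Then some probability measure on absolutely continuous solutions of $\dot\gamma=F(t,\gamma)$ has marginals $\nu_t$.

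**(R4) Malliavin integration by parts** [24]. Under Assumption IV.2, for every multi-index $\beta$ and $0<t\le4T$ there is a random variable $H_{\beta,t}$ such that

$$\mathbb E[\partial^\beta\phi(X(t))]=\mathbb E[\phi(X(t))H_{\beta,t}],\qquad\phi\in C_c^\infty(\mathbb R^d).$$

For each $j<\infty$, $\|H_{\beta,t}\|_{L^j}\le Ct^{-K}$, with $C,K$ depending on $\beta$ and $j$ but not on $t$.

### B. Computations: lifting the forward equation

This subsection uses only Assumption IV.1(a). On space-time, with points $y=(t,x)$, set

$$V_0=\partial_t-Y_0,\qquad V_i=Y_i\quad(1\le i\le m).$$

Grade the free Lie algebra on $e_0,\dots,e_m$ by $\deg e_0=2$ and $\deg e_i=1$ for $i\ge1$. Let $\mathfrak g\cong\mathbb R^N$ be its quotient by the terms of degree greater than $r=2k+2$. Choose a basis $(e_\alpha)$ of Lie monomials that includes the generators. Write $d_\alpha$ for their degrees, $c_{\alpha\beta}^\lambda$ for the structure constants, and $V_\alpha$ for the corresponding brackets of $V_0,\dots,V_m$.

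By Assumption IV.1(a) and the Leibniz rule, the $\mathcal T$-module generated by $\mathcal V^k$ is stable under bracketing with each $g_j$. By the Jacobi identity, it contains every Lie monomial of length at least two in $V_0,\dots,V_m$. Its generators have degree at most $2k+1$, so they are real combinations of the $V_\alpha$.

For $0<\delta\le1$, the fields $V_\alpha^\delta=\delta^{d_\alpha}V_\alpha$ therefore satisfy

$$[V_\alpha^\delta,V_\beta^\delta]=\sum_\lambda\big(c_{\alpha\beta}^\lambda+\delta\,\omega_{\alpha\beta}^\lambda\big)V_\lambda^\delta. \tag{10}$$

If $d_\alpha+d_\beta\le r$, then $\omega_{\alpha\beta}^\lambda=0$. Otherwise $c_{\alpha\beta}^\lambda=0$, and $\omega_{\alpha\beta}^\lambda$ is a fixed element of $\mathcal T$ times $\delta^{d_\alpha+d_\beta-d_\lambda-1}$, where the exponent is nonnegative.

For $0<\tau\le T$ and $R\ge1$, define the cells

$$O_j=(\tau/j,\,j\tau)\times\{R/j<w<jR\},\qquad j=2,3,4.$$

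Let $E(\xi,z)=\exp(\xi\cdot V^\delta)z$ be the time-one flow of $\sum_\alpha\xi_\alpha V_\alpha^\delta$, and put $\Psi(\xi,z)=(\xi,E(\xi,z))$.

**Lemma A.1 (Lifting).** There are constants $\kappa\in(0,1)$, $K$ and $C$, independent of $\tau$ and $R$, such that the following hold for $\delta=\kappa\min\{\sqrt\tau,R^{-K}\}$.

(i) $E(B_3\times O_j)\subseteq O_{j+1}$ for $j=2,3$. Hence $\Psi$ maps $B_3\times O_3$ diffeomorphically onto an open set that contains $B_3\times O_2$ and is contained in $B_3\times O_4$.

(ii) There is a frame $(Z_\alpha)$ on $B_3$, bounded by $C$ and smooth in $(\xi,z)\in B_3\times O_3$, such that $d_\xi E(Z_\alpha)=V_\alpha^\delta\circ E$.

(iii) For $F\in C_c^\infty(B_3\times O_3)$, extend $F\circ\Psi^{-1}$ by zero and put $\langle F\rangle(y)=\int F\circ\Psi^{-1}(\xi,y)\,d\xi$. There are smooth functions $h_\alpha$ such that the operators $D_\alpha=Z_\alpha+h_\alpha$ satisfy

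$$\langle D_\alpha F\rangle=V_\alpha^\delta\langle F\rangle. \tag{11}$$

Moreover $|h_\alpha|+|\operatorname{div}_\xi Z_\alpha|\le C$.

(iv) The operator $\mathcal L_z=D_0+\sum_i\big(D_i^2+\delta(v_i\circ E)D_i\big)$ differentiates only in $\xi$. Its formal adjoint has the form

$$\mathcal L_z^*=\sum_iZ_i^2-Z_0+\sum_if_iZ_i+f_0 \tag{12}$$

with smooth $f_j$. Every probability measure $q$ on $B_3$ with $\mathcal L_z^*q=0$ has a smooth density, which satisfies $q\le C$ and $|\nabla q|^2\le Cq$ on $B_1$.

*Proof.* The matrix $\bar A(\xi)=\int_0^1e^{-\theta\operatorname{ad}\xi}\,d\theta$ is unipotent. The columns $\bar Z_\alpha$ of its inverse are the left-invariant fields, in exponential coordinates, of the simply connected group with Lie algebra $\mathfrak g$. They are divergence free, and $\bar Z_0,\dots,\bar Z_m$ are bracket generating. Take $\ell,\eta$ from (9) for $\bar P=\sum_i\bar Z_i^2-\bar Z_0$.

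Choose $K\ge0$ so that all derivatives of order at most $\ell+3$ of $V_\alpha$, $V_\alpha w$, $v_i$ and $\omega_{\alpha\beta}^\lambda$ are bounded by $Cw^K$. Then $V_\alpha^\delta$, $V_\alpha^\delta w$, $\delta v_i$ and $\delta\omega_{\alpha\beta}^\lambda$ are $O(\kappa)$ in $C^{\ell+3}(O_4)$, uniformly in $\tau$ and $R$.

Along the flows defining $E$, time changes by at most $3\kappa^2\tau$ and $w$ changes by $O(\kappa)$. This proves (i) for small $\kappa$, with $\Psi^{-1}(\xi,y)=(\xi,E(-\xi,y))$. The variational equations bound the derivatives of orders $1,\dots,\ell+3$ of $\Psi$ and $\Psi^{-1}$ uniformly.

For (ii), put $y(\theta)=E(\theta\xi,z)$ and solve

$$A'=I-MA,\quad A(0)=0,\qquad M_{\lambda\beta}(\theta)=\sum_\alpha\xi_\alpha\big(c_{\alpha\beta}^\lambda+\delta\omega_{\alpha\beta}^\lambda(y(\theta))\big).$$

By (10), the vector $J_\beta(\theta)=\sum_\lambda A_{\lambda\beta}(\theta)V_\lambda^\delta(y(\theta))$ satisfies

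$$J_\beta'=D(\xi\cdot V^\delta)J_\beta+\sum_\lambda(A'+MA)_{\lambda\beta}V_\lambda^\delta=D(\xi\cdot V^\delta)J_\beta+V_\beta^\delta,\qquad J_\beta(0)=0.$$

This is the variational equation for $\partial_{\xi_\beta}y(\theta)$. Hence $\partial_{\xi_\beta}E=\sum_\lambda A_{\lambda\beta}(1)\,V_\lambda^\delta\circ E$.

By Gronwall's inequality, $A(1)-\bar A=O(\kappa)$ in $C^{\ell+3}(B_3\times O_3)$. So $A(1)$ is invertible for small $\kappa$. The columns $Z_\alpha$ of its inverse satisfy (ii), and $Z_\alpha-\bar Z_\alpha=O(\kappa)$ in $C^{\ell+3}$.

For (iii), let $\tilde Z_\alpha=Z_\alpha\circ\Psi^{-1}$, viewed as an $\mathbb R^N$-valued function of $(\xi,y)$. By (ii), $\Psi$ carries $Z_\alpha$ to $\tilde Z_\alpha\cdot\nabla_\xi+V_\alpha^\delta$. Define $h_\alpha=(\operatorname{div}_\xi\tilde Z_\alpha)\circ\Psi$. With $\tilde F=F\circ\Psi^{-1}$,

$$(D_\alpha F)\circ\Psi^{-1}=V_\alpha^\delta\tilde F+\operatorname{div}_\xi(\tilde F\tilde Z_\alpha).$$

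Integration in $\xi$ gives (11). Since $\operatorname{div}\bar Z_\alpha=0$, both $h_\alpha$ and $\operatorname{div}_\xi Z_\alpha$ are $O(\kappa)$ in $C^{\ell+2}$.

For (iv), use $D_\alpha^*=-Z_\alpha-\operatorname{div}_\xi Z_\alpha+h_\alpha$. This gives (12), with every $f_j$ of size $O(\kappa)$ in $C^\ell$. For small $\kappa$, (R1) shows that $q$ is smooth and that $q$, $\nabla q$ and $\nabla^2q$ are bounded in norm on $B_2$ by a constant $C_1$. For $\xi\in B_1$, Taylor's formula gives Glaeser's inequality:

$$0\le q\big(\xi-\nabla q(\xi)/C_1\big)\le q(\xi)-\frac{|\nabla q(\xi)|^2}{2C_1}.\qquad\blacksquare$$

### C. Proofs

#### Proof of Proposition IV.3

In case 1, the algebra $\mathcal A$, with the constants adjoined, is Noetherian by Hilbert's basis theorem. The increasing submodules of $\mathcal A^d$ generated by the $\mathcal V^k$ therefore stabilize.

In cases 2 and 3, each point of $\overline\Omega$ has a neighborhood on which some $\mathcal V^k$ generates $\mathcal V^{k+1}$ over the smooth functions. In case 2 this holds because the ring of analytic germs is Noetherian. In case 3 it follows from Cramer's rule. By the Leibniz rule, the same holds on that neighborhood for all larger $k$. A finite cover and a partition of unity give Assumption IV.1(a).

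Finally, (6) implies $Lw^j\le C_jw^j$. Stopping and Gronwall's inequality give Assumption IV.1(b). $\blacksquare$

#### Proof of Proposition IV.4

*Step 1: disintegration.* Suppose Assumption IV.1 holds, and fix $\tau,R$. Let $\hat{\mathbf m}$ be the measure on $B_3\times O_3$ obtained by pulling back $d\xi\otimes\mathbf m$ through $\Psi$. Thus $\int F\,d\hat{\mathbf m}=\int\langle F\rangle\,d\mathbf m$, and the mass of $\hat{\mathbf m}$ is at most $|B_3|\,\mathbf m(O_4)$. Disintegrate

$$\hat{\mathbf m}(d\xi,dz)=q_z(d\xi)\,\nu(dz),$$

where the $q_z$ are probability measures. By (11) and (3),

$$\int\mathcal L_zF\,d\hat{\mathbf m}=\delta^2\int(\partial_t+L)\langle F\rangle\,d\mathbf m=0.$$

Take $F=\psi(\xi)\chi(z)$, with $\psi$ in a countable dense family of test functions. It follows that $\mathcal L_z^*q_z=0$ for $\nu$-almost every $z$, so Lemma A.1(iv) applies to these $q_z$. Their smooth densities are jointly measurable in $(\xi,z)$, being limits of mollifications.

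*Step 2: the score on a cell.* Define $\sigma_i=-D_i^*q_z/q_z$ where $q_z>0$, and $\sigma_i=0$ elsewhere. The gradient of $q_z$ vanishes at its zeros, so $D_i^*q_z=-\sigma_iq_z$ everywhere. Lemma A.1 gives $|\sigma|^2q_z\le C$ on $B_1$.

Take $\psi\in C_c^\infty(B_1)$ and $\phi\in C_c^\infty(O_2)$. Apply (11) to $F=(\psi\otimes\phi)\circ\Psi$, and integrate by parts in $\xi$ for fixed $z$:

$$\delta\Big(\int\psi\,d\xi\Big)\int Y_i\phi\,d\mathbf m=\int D_iF\,d\hat{\mathbf m}=-\iint\psi(\xi)\phi(y)\,(\sigma_i\circ\Psi^{-1})(\xi,y)\,d\xi\,d\mathbf m(y).$$

Choosing $\int\psi=1$ shows that the score exists on $O_2$. Letting $\psi$ vary then gives

$$\sigma\circ\Psi^{-1}(\xi,y)=\delta\,s(y)\quad\text{for }d\xi\otimes\mathbf m\text{-almost every }(\xi,y)\in B_1\times O_2. \tag{13}$$

Consequently,

$$\delta^2|B_1|\int_{O_2}|s|^2\,d\mathbf m\le\int\!\!\int_{B_1}|\sigma|^2q_z\,d\xi\,d\nu\le C\,\mathbf m(O_4). \tag{14}$$

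So far we have used only Assumption IV.1(a) and equation (3).

*Step 3: summation.* The cells $O_2$ with $\tau=2^{-j}T$ and $R=2^l$, for integers $j,l\ge0$, cover $(0,2T)\times\Omega$. The local scores agree almost everywhere on overlaps, so they define a score. For fixed $\tau$, the cells $O_4$ with $R=2^l$ have bounded overlap, and $\delta^{-2}\le C(\tau^{-1}+w^{2K})$ on each. Summing (14) gives

$$\int_{\tau/2}^{2\tau}\int|s|^2\,d\mu_t\,dt\le C\int_{\tau/4}^{4\tau}\int(\tau^{-1}+w^{2K})\,d\mu_t\,dt\le C.$$

*Step 4: Assumption IV.2.* Here the moments of $\mu_t$ are bounded on $[0,4T]$, by (6). By (R4), $\mu_t$ has a density $p(t,\cdot)$ whose derivatives are bounded locally uniformly in $t>0$. By (3), $p$ is jointly smooth. Thus

$$s_i=\operatorname{div}(pg_i)/p\ \text{ on }\{p>0\},\qquad s_i=0\ \text{ on }\{p=0\} \tag{15}$$

is a score. By (R4), $\partial_l\log p(t,X(t))$ is minus the conditional expectation, given $X(t)$, of the weight for $\partial_l$. Hölder's inequality and the moment bounds give $\|s(t,\cdot)\|_{L^4(\mu_t)}\le Ct^{-K_1}$ for some $K_1$.

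Choose a bounded open set $\Omega'\supset\operatorname{supp}\mu_0$ on whose closure the rank condition holds, and a compact neighborhood $Q\subset\Omega'$ of $\operatorname{supp}\mu_0$. By Proposition IV.3, estimate (14) holds in $\Omega'$, with the weight $w$ of that domain. Finitely many values of $R$ cover $Q$. This bounds the contribution of $Q$ to (7).

Outside $Q$,

$$\int_{Q^c}|s|^2\,d\mu_t\le Ct^{-2K_1}\mu_t(Q^c)^{1/2}\le C,$$

because $\mu_t(Q^c)\le C_j\,\mathbb E|X(t)-X(0)|^{2j}\le C_j't^j$ for every $j$. This proves (7). $\blacksquare$

#### Proof of Theorem IV.5

*Step 1: a measure on trajectories.* This step works for any Borel version of $s$. By (7), the moment bounds, and the Cauchy–Schwarz inequality on dyadic time intervals,

$$\int_0^\tau\int|s|\,w^j\,d\mu_t\,dt\le C_j\sum_{l\ge0}(2^{-l}\tau)^{1/2}\le C_j'\sqrt\tau,\qquad 0<\tau\le T. \tag{16}$$

Let $F=g_0+\sum_i\pi_ig_i$ on $\Omega$, and $F=0$ outside $\Omega$. Then

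$$\int_0^T\int w^2|F|\,d\mu_{T-t}\,dt<\infty. \tag{17}$$

Applying (4) to $Y_i\phi$ turns (3) into

$$\int\Big(\partial_t\phi-Y_0\phi+\sum_i(v_i-s_i)Y_i\phi\Big)d\mathbf m=0.$$

So $\mu_{T-t}$ solves the continuity equation with velocity $F$ in $\Omega$. It also does so in $\mathbb R^d$. Indeed, multiply a test function by $\chi(w/R)$, where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ on $[0,1]$. The error tends to zero as $R\to\infty$, by (17).

Now (R3) gives a measure $\mathbb P$ on solutions of $\dot\gamma=F(t,\gamma)$ on $[0,T]$, with marginals $\mu_{T-t}$. Until a path leaves $\Omega$,

$$w(\gamma_t)\le w(\gamma_0)+C\int_0^t(w^2|F|)(t',\gamma_{t'})\,dt'.$$

By (17), the right side is almost surely bounded. So almost every path stays in a compact subset of $\Omega$. Estimate (16) gives the first bound in (8), and summing (7) over dyadic intervals gives the second. In particular, the inputs are almost surely integrable.

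Steps 2–4 prove uniqueness under Assumption IV.1.

*Step 2: choice of the version.* Start with any Borel version $s$, and define

$$\bar s(y)=\lim_{n\to\infty}\frac1{|B_{1/n}|}\int_{B_{1/n}}s\big(\exp(\zeta\cdot V)y\big)\,d\zeta$$

where the integrals converge absolutely for large $n$ and the limit exists. Set $\bar s(y)=0$ elsewhere. This function is Borel.

Fix one of the countably many dyadic cells, and put

$$U_z=\{\xi\in B_1:q_z(\xi)>0,\ E(\xi,z)\in O_2\}.$$

Call $z$ *good* if $q_z$ is a smooth solution of $\mathcal L_z^*q_z=0$ and $\delta s(E(\xi,z))=\sigma(\xi,z)$ for Lebesgue-almost every $\xi$ in the open set $U_z$. By (13), $\nu$-almost every $z$ is good. We claim that for good $z$,

$$\delta\,\bar s(E(\xi,z))=\sigma(\xi,z)\qquad\text{for every }\xi\in U_z. \tag{18}$$

By Lemma A.1(ii), for small $\zeta$,

$$\exp(\zeta\cdot V)E(\xi,z)=E(\Theta(\zeta),z),\qquad\Theta(\zeta)=\exp\Big(\sum_\alpha\zeta_\alpha\delta^{-d_\alpha}Z_\alpha\Big)\xi.$$

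The $Z_\alpha$ form a frame, so $\Theta$ is a local diffeomorphism at $0$. The integrand defining $\bar s$ therefore equals $\delta^{-1}\sigma(\Theta(\zeta),z)$ for almost every small $\zeta$. This function is continuous, which proves (18).

Call $y$ *regular* if, for some dyadic cell, $y=E(\xi,z)$ with $z$ good and $\xi\in U_z$. By Fubini's theorem, for $\mathbf m$-almost every $y\in O_2$, almost every $\xi\in B_1$ gives such a representation, with $z=E(-\xi,y)$. This has two consequences. First, (13) and (18) give $\bar s=s$ almost everywhere. Second, there is an $\mathbf m$-null set $\mathcal N$ such that, in every dyadic cell, every $y\in O_2\setminus\mathcal N$ has such a representation with $|\xi|<1/2$.

We use $\bar s$ in (5) and in Step 1.

*Step 3: local uniqueness at regular points.* Given a closed-loop trajectory, put $y(t)=(t,\gamma_{T-t})$ and $\check u(t)=u_{T-t}$. Then

$$\dot y=V_0(y)-\sum_i\check u_iV_i(y),\qquad\check u=(\bar s-v)(y). \tag{19}$$

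If $y(t_0)=E(\xi_0,z)$, define its *lift* by

$$\dot\xi=\delta^{-2}Z_0-\delta^{-1}\sum_i\check u_i(t)Z_i,\qquad\xi(t_0)=\xi_0. \tag{20}$$

The curves $E(\xi(t),z)$ and $y(t)$ solve the same open-loop equation with the same integrable input. They therefore coincide as long as the lift stays in $B_3$.

Suppose $z$ is good and $\xi_0\in U_z$. For $t$ near $t_0$, (18) gives

$$\check u(t)=v(E(\xi(t),z))-\delta^{-1}\sigma(\xi(t),z).$$

Hence the lift solves a smooth autonomous equation on $U_z$, which does not depend on the trajectory. It follows that solutions of (19) through a regular point are locally unique in both time directions. They and their inputs are smooth near that point.

*Step 4: almost every trajectory is regular at all times before $T$.* The marginals of $\mathbb P$ are $\mu_{T-t}$. So for $\mathbb P$-almost every path, $y(t)\notin\mathcal N$ for almost every $t$. Fix such a path, any $t_0\in(0,T]$, and a dyadic cell $O_2$ containing $y(t_0)$.

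Choose $t_1<t_0$ with $y([t_1,t_0])\subset O_2$ and $y(t_1)\notin\mathcal N$. Write $y(t_1)=E(\xi_1,z)$, with $z$ good, $\xi_1\in U_z$ and $|\xi_1|<1/2$. The $Z_\alpha$ are bounded uniformly in $z$, and $\check u$ is integrable. Thus, if $t_1$ is close enough to $t_0$, the lift from $\xi_1$ stays in $B_1$ on $[t_1,t_0]$.

By (12) and (20), this lift run backward is a curve of the kind in (R2) for the operator $\mathcal L_z^*$. If $q_z(\xi(t_0))=0$, then (R2) gives $q_z(\xi_1)=0$, a contradiction. Hence $\xi(t_0)\in U_z$, and $y(t_0)$ is regular.

*Step 5: Assumption IV.2.* Use the version (15), and call $y$ regular if $p(y)>0$. The feedback is smooth near such points, so the conclusion of Step 3 holds. The density solves an equation of the form

$$\Big(\sum_iV_i^2-V_0+\sum_if_iV_i+f_0\Big)p=0.$$

Along $\mathbb P$-almost every path, $p(y(t))>0$ for almost every $t$. By (R2), a zero at $t_0$ would force $p(y(t))=0$ for all $0<t<t_0$. So the conclusion of Step 4 holds too.

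*Step 6: conclusion.* Let $\Gamma$ be a Borel set of full $\mathbb P$-measure consisting of closed-loop trajectories for which $y(t)$ is regular at every $t\in(0,T]$. Take $\gamma\in\Gamma$ and any closed-loop trajectory that meets it at a time before $T$. Their coincidence set is closed. By local uniqueness, it is also open in the part of their common time interval that precedes $T$. So they coincide there, and by continuity at $T$ if both are defined there.

In particular, $\gamma\mapsto\gamma_0$ is injective on $\Gamma$. By the Lusin–Souslin theorem, its image $S$ and its inverse $\Phi$ are Borel. Then $\mu_T(S)=1$ and $\mathbb P=\Phi_\#\mu_T$, so $(S,\Phi)$ is a strong realization. The same coincidence argument shows that $\Phi_t$ is injective for $t<T$. Smoothness follows from Steps 3 and 5. $\blacksquare$

#### Proof of Corollaries IV.6 and IV.7

The first claim of Corollary IV.6 follows from $(\Phi_T)_\#\mu_T=\mu_0$.

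Under the additional hypotheses, (R1) gives a smooth density $p$ for $\mathbf m$. By weak continuity, $p(t,\cdot)$ is the density of $\mu_t$ for every $t\in(0,4T)$. Suppose $p(T,x)=0$. By (R2), $p(T-T',\cdot)$ vanishes at every state reachable from $x$ at time $T'$. These states are dense, so $p(T-T',\cdot)\equiv0$, which is impossible. Thus $\mu_T$ is equivalent to Lebesgue measure on $\Omega$.

An LTI system is polynomial and satisfies (6). If it is controllable, it satisfies the rank condition and is controllable in every positive time. This proves Corollary IV.7. $\blacksquare$

#### Proof of Corollary IV.8

Proposition IV.3 gives Assumption IV.1(a), and the Chow–Rashevsky theorem gives controllability in $\Omega$ in every positive time. It remains to verify Assumption IV.1(b). Let $\vartheta$ be the exit time of (2) from $\Omega$, and choose an open set $\Omega'$ with $\operatorname{supp}\mu_0\subset\Omega'\Subset\Omega$.

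For large $R$, take $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\{w\le R\}\supset\Omega'$, and set

$$L_\chi f=e^{w}\sum_i\operatorname{div}\big(e^{-w}\chi^2(Y_if)g_i\big).$$

This operator equals $L$ on $\{w<R\}$. It generates a diffusion $X^\chi$ whose equation has smooth compactly supported coefficients.

Let $f\in C_c^\infty(\Omega)$ be nonnegative and vanish on $\Omega'$. The function $h(t,x)=\mathbb E_xf(X^\chi(t))$ is smooth, has support in a fixed compact set in $x$, and solves $\partial_th=L_\chi h$. Hence $\int h(t,\cdot)e^{-w}\,dx=\int fe^{-w}\,dx$. Extended by zero to $t<0$, it solves $\partial_th=Lh$ in distributions on $\mathbb R\times\Omega'$. By (R1),

$$\sup_{[0,4T]\times\operatorname{supp}\mu_0}h\le C\int_0^{5T}\!\!\int_{\Omega'}h\,dx\,dt\le C'\int fe^{-w}\,dx,$$

with $C'$ independent of $f$ and $\chi$.

The processes $X$ and $X^\chi$ agree until they leave $\{w<R\}$. Let $R\to\infty$ and then use monotone convergence in $f$. Since $w$ is bounded on $\overline{\Omega'}$, we obtain

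$$\sup_{t\le4T}\mathbb E\big[w(X(t))^j;\ t<\vartheta\big]<\infty\qquad\text{for every }j.$$

Finally, let $f_R=\psi(w/R)$, where $\psi\in C_c^\infty(\mathbb R)$ equals $1$ on $[0,1]$. Then $|Lf_R|\le Cw^j\mathbf 1_{\{w\ge R\}}$ for some fixed $C,j$. For large $R$, Dynkin's formula gives

$$\mathbb E[f_R(X(t));\,t<\vartheta]=1+\int_0^t\mathbb E[Lf_R(X(t'));\,t'<\vartheta]\,dt'.$$

The integral tends to zero as $R\to\infty$. Taking $t=4T$ shows that $\vartheta>4T$ almost surely. $\blacksquare$

#### Proof of Theorem IV.9

Let $\chi$ be smooth, with $\chi=0$ on $[-10,10]$ and $\chi=1$ outside $(-11,11)$. The system is

$$\dot x_1=u_1,\qquad\dot x_2=-1+\chi(x_1)u_2,\qquad\dot x_3=-a(x_1,x_2)+\chi(x_1)u_3,$$

and the target is the point $(1/3,0,0)$. The function $a$, bounded with all its derivatives, is constructed below. It makes the third coordinate of the forward process record the oscillations of the first.

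*Step 1: controllability.* Split the prescribed time into three parts. In the first, move $x_1$ to $11$. In the last, move $x_1$ from $11$ to its desired value, with $u_2=u_3=0$. Solving this last part backward determines the required values of $(x_2,x_3)$ at its start. These can be reached during the middle part, where $\chi(x_1)=1$.

*Step 2: two Gaussian estimates.* The forward process has $X_1(t)=1/3+\sqrt2W^1(t)$. For $\rho\in\{1,\frac12,\frac14,\dots\}$, $0<c\le1/6$ and $t\ge0$,

$$\Pr\big(\operatorname{dist}(X_1(t),\rho\mathbb Z)\le c\rho\big)\le12c. \tag{21}$$

Indeed, $\operatorname{dist}(1/3,\rho\mathbb Z)=\rho/3$, which settles $t=0$. For $t>0$, each interval $[(l-c)\rho,(l+c)\rho]$, $l\in\mathbb Z$, has an adjacent interval of length $\rho/6$ lying between it and $1/3$. The Gaussian density is larger there, and these adjacent intervals are disjoint.

Enumerate the intervals $[l4^{-k},(l+1)4^{-k}]\subseteq[0,1]$, $k\ge0$, in order of nonincreasing length, as $J_n=[t_n^-,t_n^+]$, $n\ge1$. Put

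$$\rho_n=|J_n|^{1/2},\qquad b_n(x)=\lfloor x/\rho_n\rfloor\bmod2.$$

For each $x$, the set of $\theta\in[-1,1]$ with $b_n(x+\rho_n\theta)\ne b_n(x)$ has measure $1$. The centered Gaussian density of variance $2$ exceeds $1/5$ on $[-1,1]$. Therefore

$$\Pr\big(b_n(X_1(t_n^+))\ne b_n(X_1(t_n^-))\big)\ge1/5. \tag{22}$$

*Step 3: construction of $a$.* Let $\varepsilon=10^{-3}$ and

$$N_n=\{x:\operatorname{dist}(x,\rho_n\mathbb Z)\le\varepsilon2^{-n}\rho_n\}.$$

Choose a smooth periodic function $\beta_n:\mathbb R\to[0,1]$ that equals $b_n$ outside $N_n$. By (21) and continuity of paths, we can choose closed intervals $J_n^\pm\subset J_n$ of positive length, containing $t_n^\pm$, so short that

$$\Pr\big(X_1\text{ visits }N_n\text{ during }J_n^-\cup J_n^+\big)\le25\varepsilon2^{-n}.$$

Let $\phi_n^\pm$ be smooth probability densities supported in $J_n^\pm$, and set

$$a(x_1,x_2)=\sum_{n\ge1}\lambda_n\,\beta_n(x_1)\,(\phi_n^+-\phi_n^-)(x_2).$$

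The amplitudes $\lambda_n$ are chosen recursively. Let $\Lambda_n$ be the finite set of all sums, with coefficients in $\{-1,0,1\}$, of the numbers $\lambda_j\int_0^{t_n^-}\phi_j^\pm$ with $j<n$. Define $\Lambda_n'$ in the same way from the numbers $\lambda_j\int_{J_n}\phi_j^\pm$, and put $\Sigma_n=\Lambda_n+\Lambda_n'$. Choose $\lambda_n>0$ so small that:

- the $n$-th term of $a$ has $C^n$ norm at most $2^{-n}$;
- $\lambda_n\le\lambda_{n-1}/20$ if $n>1$;
- distinct points of $\Sigma_n$ are at least $2\lambda_n$ apart.

Then $a$ is bounded with all its derivatives. Along any curve with $x_2(t)=t$, the terms with $j>n$ contribute at most $\sum_{j>n}\lambda_j\le\lambda_n/19$ in absolute value to the integral of $a$ over any time interval.

*Step 4: the forward marginals.* Let $G$ be the event that $|X_1|\le9$ on $[0,1]$ and that, for every $n$, $X_1$ avoids $N_n$ during $J_n^-\cup J_n^+$. By the reflection principle, the first requirement fails with probability less than $\varepsilon$. Hence $\Pr(G^c)\le26\varepsilon$. On $G$ we have $X_2(t)=t$ and

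$$X_3(t)=\sum_j\lambda_j\Big(b_j(X_1(t_j^+))\int_0^t\phi_j^+-b_j(X_1(t_j^-))\int_0^t\phi_j^-\Big). \tag{23}$$

Consider three conditions on a path $x(\cdot)$:

(a) at time $t_n^-$, we have $|x_1|\le9$, $x_2=t_n^-$ and $\operatorname{dist}(x_3,\Lambda_n)\le\lambda_n/19$;

(b) at time $t_n^-$, we have $\operatorname{dist}(x_1,N_j)>\varepsilon\rho_n$ for all $j\le n$;

(c) at time $t_n^+$, we have $\operatorname{dist}(x_3,\Sigma_n)>\lambda_n/2$.

By (23), the forward process satisfies (a) on $G$.

If (b) fails, then $x_1$ is within $2\varepsilon2^{-j}\rho_j$ of $\rho_j\mathbb Z$ for some $j\le n$, or within $2\varepsilon\rho_n$ of $\rho_n\mathbb Z$. Here we used $\rho_j\mathbb Z\subseteq\rho_n\mathbb Z$. By (21), this has probability at most $48\varepsilon$.

On the intersection of $G$ with the event in (22), formula (23) places $X_3(t_n^+)$ within $\lambda_n/19$ of $\Sigma_n\pm\lambda_n$. The separation of $\Sigma_n$ then gives (c). So (c) has probability at least $1/5-26\varepsilon$.

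Each of the three conditions involves only one time. Consequently, for *any* process with laws $\mu_{t_n^-}$ and $\mu_{t_n^+}$ at those times, the event $H_n$ that all three hold satisfies

$$\Pr(H_n)\ge\tfrac15-(26+48+26)\varepsilon=\tfrac1{10}. \tag{24}$$

*Step 5: infinite variation.* Suppose a measure as in part 2 exists. Reversing time gives a random absolutely continuous path with $x(t)\sim\mu_t$ on an interval $I'\subseteq[0,1]$ of positive length. It satisfies $\dot x_2=1$ and $\dot x_3=a(x_1,x_2)$ at almost every time when $|x_1|\le10$.

Let $J_n\subseteq I'$. We claim that on $H_n$ the variation of $x_1$ over $J_n$ exceeds $\varepsilon\rho_n$. If it does not, then (a) gives $|x_1|\le10$ and $x_2(t)=t$ on $J_n$. By (b), each $\beta_j(x_1(t))$ with $j\le n$ is constant on $J_n$, with value $0$ or $1$. In $x_3(t_n^+)-x_3(t_n^-)$, the terms with $j<n$ then sum to an element of $\Lambda_n'$, and the $n$-th term is zero. Hence $\operatorname{dist}(x_3(t_n^+),\Sigma_n)\le2\lambda_n/19$, contradicting (c).

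Let $M_k$ be the number of intervals $J_n\subseteq I'$ of length $4^{-k}$, so that $M_k\ge4^k|I'|-2$. For large $k$, (24) shows that the fraction of these intervals for which $H_n$ occurs has mean at least $1/10$. This fraction is therefore at least $1/20$ with probability at least $1/20$. Thus

$$\Pr\Big(\int_{I'}|\dot x_1|\,dt\ge\frac{\varepsilon\,2^{-k}M_k}{20}\Big)\ge\frac1{20}.$$

Since $2^{-k}M_k\to\infty$, the variation of $x_1$ is infinite with probability at least $1/20$. This contradicts absolute continuity. $\blacksquare$
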